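# One Logarithm per Level: Tight Bounds for Sketching Cascaded Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive sketch of Braverman and Ostrovsky reduces the $L_1$ norm of an implicit vector to $O(\log n)$ heavy hitter computations. For large frequency moments they bring this overhead down to an iterated logarithm. When such reductions are nested, as they are for cascaded norms, their overheads multiply. We prove that this loss is unavoidable. For every cascade of $\ell_p$ norms of any fixed depth, we show that $(1\pm\epsilon)$-approximation in one pass over a turnstile stream either needs polynomial space or takes $\log^{c+1} n$ bits, up to $\mathrm{poly}(\log\log n)$ factors. The integer $c$ can be read off the definition of the norm, and every value of $c$ occurs. In particular, alternating $d$ sums with maxima of two terms gives a norm that is within a constant factor of $\ell_1$ and needs $\Omega(\log^d n)$ bits. It follows that the $L_1$ norm of an implicit vector can be harder than its heavy hitters by a factor of nearly $\log n$. The lower bounds hold for arbitrary algorithms on streams of polynomial length.

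# 1 Introduction

We work in the streaming model of Alon, Matias and Szegedy [1], with deletions.

**Definition 1.1.** *A* stream *is a sequence of updates $x_i\leftarrow x_i\pm1$ to a vector $x\in\mathbb Z^N$ that is initially zero. An algorithm reads the stream once. It computes a $D$-approximation of a norm if its output lies in $[\|x\|,D\|x\|]$ with probability at least $2/3$. A $(1\pm\epsilon)$-approximation is defined in the same way.*

**Definition 1.2.** *For a normed space $X$, the space $\ell_p^w(X)$ consists of $w$ rows $a_1,\dots,a_w\in X$, with norm $(\sum_i\|a_i\|^p)^{1/p}$. A* cascade *is a space*
$$\ell_{p_1}^{w_1}(\ell_{p_2}^{w_2}(\cdots\ell_{p_k}^{w_k}(\mathbb R)\cdots)),$$
*where $k$ and $p_1,\dots,p_k\in[1,\infty]$ are constants. Each level is either* wide, *with $w_i=n^{\Theta(1)}$, or* narrow, *with $w_i\ge2$ constant. Adjacent levels with equal exponents can be merged, so we assume $p_i\ne p_{i+1}$.*

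Our running example, for a constant $t\geq 2$, is
$$E_1=\ell_1^n,\qquad E_{d+1}=\ell_1^n(\ell_\infty^t(E_d)).$$
For instance, the norm of $E_3$ is $\sum_{i_1}\max_{j_1}\sum_{i_2}\max_{j_2}\sum_{i_3}|x_{i_1j_1i_2j_2i_3}|$. It is the largest mass that a strategy can collect if it answers each observation $i$ with one of $t$ actions $j$.

Cascaded aggregates were introduced to streaming by Cormode and Muthukrishnan [9]. They are among the implicit objects that Braverman and Ostrovsky [8] propose as targets for recursive sketching. For constant $\epsilon$ and streams of polynomial length, the following is known.

- **[One level:]** The space for $\ell_p^n$ is $\Theta(\log n)$ bits if $p\le2$ [1, 16]. It is $n^{1-2/p}$, up to polylogarithmic factors, if $p>2$ [7, 12]. Much work has gone into these factors, including [8, 4, 6].

- **[Several levels, upper bounds:]** Jayram and Woodruff [13] treated two levels. Andoni, Do Ba, Indyk and Woodruff [2] turn a sketch of $X$ into a sketch of $\ell_1^n(X)$. Andoni, Krauthgamer and Onak [4] do so for $\ell_p^n(X)$, in terms of the type of $X$. Each application costs at least a logarithmic factor, so $E_d$ is known to be approximable with $(\log n)^{O(d)}$ bits.

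- **[Several levels, lower bounds:]** The bounds of [13, 18] concern the polynomial factor, and those of [3, 5] come from non-embeddability. The closest results inside polylogarithmic space are for search problems: $\Omega(\log^2n)$ for samplers and heavy hitters [14], and $\Omega(\log^3 n)$ for samplers with polynomially small error [17]. For nested $\ell_1$ sketches, a logarithmic loss appears in the estimator of Indyk and McGregor [11]. Li, Woodruff and Yasuda [19] proved that a nearly logarithmic distortion is necessary for column-wise embeddings into $\ell_1$ of polylogarithmic dimension.

To our knowledge, it was consistent with earlier work that every $E_d$ could be approximated with $O(\log^2 n)$ bits.

**Main Technical Challenge:** The norm of $E_d$ is within a factor $t^{d-1}$ of $\ell_1$, so non-embeddability gives only a constant. The two familiar sources of a logarithm are the unknown magnitude of the answer and the name of a returned index, and each can be used only once. We need a notion of hardness that gains a factor $\log n$ under composition and can then be composed again.

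**Our Results:** List the exponents of the wide levels from the outside in, and append the number 2. Call the cascade *tame* if this list is non-decreasing. Call a wide level *critical* if it is not the innermost level of the cascade and its exponent equals the next term of the list. Throughout, $\tilde O$ and $\tilde\Theta$ hide only factors $(\log\log n)^{O(1)}$.

We prove (Theorem 5.1) that for every small enough constant $\epsilon$, a tame cascade with $c$ critical levels has space complexity
$$\tilde\Theta\left(\log^{c+1}n\right).$$
The lower bound has no $\log\log n$ loss. Cascades that are not tame need $n^{\Omega(1)}$ bits. This last part is in the spirit of [7, 13, 5] and is included to complete the classification. Here are some examples.

| Norm | Bits |
|---|---|
| $\ell_1^n(\ell_\infty^2(\ell_2^n))$ | $\tilde\Theta(\log n)$ |
| $\ell_1^n(\ell_\infty^2(\ell_1^n))$ | $\tilde\Theta(\log^2 n)$ |
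| $\ell_2^n(\ell_\infty^2)$ | $\tilde\Theta(\log^2 n)$ |
| $E_d$ | $\tilde\Theta(\log^d n)$ |

For $E_d$ with $d\geq 2$, the lower bound holds for every constant approximation factor below $t/(d-1)$ (Corollary 5.2). Thus the dependence on depth is not an effect of asking for high accuracy.

Our lower bounds use deletions and apply to one pass. We do not determine the logarithmic factors for cascades that need polynomial space.

**An Alternative Perspective of Our Results:** The general reduction of [8] makes $O(\log n)$ calls to a heavy hitters algorithm. For large frequency moments, [8] removes almost all of this overhead, because subsampling makes that problem cheaper. One may hope that summing an implicit vector is always about as easy as finding its heavy entries. Corollary 5.3 shows that this is false for streams with deletions. The gap can be nearly $\log n$, and no algorithm, black-box or otherwise, avoids it.

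**Informal Ideas:** We split the input into a constant number of random additive shares, as Hosseini, Lovett and Yaroslavtsev [10] do with many shares. Given the memory states between the shares, the algorithm sees the input plus several independent random *masks*. The useful feature of masks is that the $L_1$ norm is submultiplicative under convolution. If two input distributions differ only in the correlation between two parts, we can spend different masks on the two parts. The advantage in detecting the correlation is then at most the *product* of the advantages for the parts.

Now spread $M$ small hard instances over $M/m$ rows, about $m$ to a row. Hide the answer in the correlation between parts of a row. Suppose that the algorithm has information $z$ about each instance in a given row. Its advantage on a part is $O(\min(1,mz))$, so its total advantage is about $\frac Mm\min(1,mz)^2$, averaged over rows. This is comparable to $Mz$ only if $m\approx1/z$. For smaller $m$ the row is barely seen, and for larger $m$ information is wasted on it. A row therefore serves only $O(1)$ of the $\log n$ possible scales of $m$. Choosing the scale at random divides the advantage by $\log n$. The new bound is again linear in the information, so the argument can be repeated.

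The matching algorithm is a form of precision sampling [4], analyzed so that only the critical levels pay a logarithm.

## 1.1 Roadmap

Section 2 defines hardness and derives space lower bounds from it. Section 3 shows how hardness grows under composition. Section 4 gives a generic algorithm for $\ell_p^w(X)$. Section 5 applies both to cascades.

# 2 Masks and Leaks

A *law* is a finitely supported probability distribution on an abelian group, and $\delta_g$ is the point mass at $g$. We write $|\sigma|$ for the $L_1$ norm of a vector or signed measure, and $*$ for convolution. Thus $|\sigma*\sigma'|\le|\sigma||\sigma'|$. For laws $A,B,\mu$, telescoping gives
$$|(A^{*m}-B^{*m})*\mu|\le m\,|(A-B)*\mu|.\tag{1}$$
The image of $\sigma$ under a homomorphism $\varphi$ is $\varphi\sigma$. Entropy $H$ is measured in nats.

**Definition 2.1.** *For laws $Y$ and $\mu$ on the same group, let $J(Y\mid\mu)=H(Y*\mu)-H(\mu)$. We call $\mu$ the* mask.

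If $y\sim Y$ and $g\sim\mu$ are independent, then $J(Y\mid\mu)$ is the mutual information $I(y;y+g)$. The following properties are classical; see [15].

**Fact 2.2.**

1. $J(Y*Y'\mid\mu)=J(Y'\mid\mu)+J(Y\mid\mu*Y')$.
2. *If $\bar Y=\mathbb E_iY_i$ is a mixture of laws, then $\mathbb E_iJ(Y_i\mid\mu)\le J(\bar Y\mid\mu)$.*
3. *For such a mixture and any integer $M\ge1$, we have $\mathbb E_iJ(Y_i\mid\mu*\bar Y^{*M})\le J(\bar Y^{*M}\mid\mu)/M$.*

*Proof.* The first claim is immediate, and the second is concavity of entropy. By data processing, $J(\bar Y\mid\mu*\bar Y^{*j})$ is non-increasing in $j$. By the first claim, its sum over $0\le j<M$ is $J(\bar Y^{*M}\mid\mu)$. Hence its value at $j=M$ is at most $J(\bar Y^{*M}\mid\mu)/M$. Now apply the second claim. □

**Definition 2.3.** *A triple $(B_0,B_1,Y)$ of laws on $\mathbb Z^N$ has* leak $\lambda$ with $r$ masks *if, for every abelian group $\Gamma$, every homomorphism $\varphi:\mathbb Z^N\to\Gamma$ and all laws $\mu_1,\dots,\mu_r$ on $\Gamma$,*
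$$|\varphi(B_0-B_1)*\mu_1*\cdots*\mu_r|\le\lambda\sum_{l=1}^rJ(\varphi Y\mid\mu_l).$$

Since $\varphi$ is arbitrary, the leak is preserved when the triple is multiplied by an integer or placed in some of the coordinates of a larger vector.

From now on a *space* $X$ is a sequence, indexed by $n$, of norms on $\mathbb R^N$ with $N\le n^{O(1)}$. We assume that $n$ is large. All laws on $\mathbb Z^N$ are supported on vectors with entries bounded by $n^{O(1)}$. We write $\|B\|$ for the norm of a sample from $B$. The abbreviation *w.h.p.* means with probability $1-n^{-\Omega(1)}$. Any $O(n^\delta)$ events that hold w.h.p. uniformly also hold together w.h.p., if the constant $\delta>0$ is small enough.

**Definition 2.4.** *Let $K=K(n)\ge 1$, and let $v_0\ne v_1$ be non-negative constants. A space is $K$-hard with values $(v_0,v_1)$ if, for every constant $\eta>0$, there are a number $\rho=\rho(n)>0$ and a triple $(B_0,B_1,Y)$ such that:*

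1. *the triple has leak $O(1/K)$ with $O(1)$ masks;*
2. *w.h.p. $\|B_\beta\|=(v_\beta\pm\eta)\rho$ for $\beta=0,1$, and $\|Y\|=O(\rho)$.*

*The hidden constants may depend on $\eta$.*

A space inherits hardness from any coordinate subspace. The next lemma converts hardness into a space bound. It also gains one logarithm from the magnitude of the answer, by geometric scaling as in [16].

**Lemma 2.5.** *Let $X$ be $K$-hard with values $(v_0,v_1)$. Let $D\geq 1$ be a constant with $D\min(v_0,v_1)<\max(v_0,v_1)$. Then a $D$-approximation of the norm of $X$ requires $\Omega(K\log n)$ bits, on streams of length $n^{O(1)}$.*

*Proof.* Choose $\eta$ so that $D(\min(v_0,v_1)+2\eta)<\max(v_0,v_1)-2\eta$. Take the triple of Definition 2.4, with leak $\lambda$ and $r$ masks, and with $\|Y\|\le C\rho$ w.h.p. Fix a constant integer $b\geq 2$ with $rC/(b-1)\le\eta$, and let $U=\lceil\log n\rceil$. Write $b^uY$ for the law of $b^u$ times a sample of $Y$. Define
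$$G_0=\delta_0,\qquad G_{u+1}=G_u*(b^uY).$$
Pick $\beta\in\{0,1\}$ and $u\in\{0,\dots,U-1\}$ uniformly, and draw $x$ from $(b^uB_\beta)*G_u^{*r}$. By the triangle inequality, $\|x\|=(v_\beta\pm2\eta)b^u\rho$ w.h.p. In that case $u$ and a $D$-approximation of $\|x\|$ determine $\beta$.

Let the positive integer $F=n^{O(1)}$ bound the entries of $G_U$, and put $W=2NF$. Draw $g_1,\dots,g_r$ uniformly and independently from $\{0,\dots,W-1\}^N$. The stream consists of $r+1$ blocks, which add the vectors
$$g_1,\quad\dots,\quad g_r,\quad x-\textstyle\sum_lg_l,$$
each by unit updates in a fixed order. Its length is $n^{O(1)}$.

Consider an algorithm with $s$ bits. Fix the random bits it uses in each block, so that $\beta$ is still recovered with probability $2/3-o(1)$. Let $\Pi$ be the list of its states after the first $r$ blocks. This list is independent of $(\beta,u,x)$. Fixing $\Pi$ imposes a separate condition on each $g_l$, so the $g_l$ remain independent. Let $\mu_l$ be the law of $-g_l$ given $\Pi$. Then $\mathbb E\,H(\mu_l)\ge N\ln W-rs$. Also, $G_U*\mu_l$ is supported on at most $(W+2F)^N$ points. Hence
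$$\mathbb E\,J(G_U\mid\mu_l)\le N\ln(1+2F/W)+rs\le1+rs.$$

The output is a function of $\Pi$ and the last block. Given $\Pi,u,\beta$, that block has law $(b^uB_\beta)*(\mu_1*G_u)*\cdots*(\mu_r*G_u)$. Two equally likely laws at $L_1$ distance $\Delta$ can be told apart with probability at most $1/2+\Delta/4$. So the expected distance between the laws for $\beta=0$ and $\beta=1$ is at least $1/2$. By Definition 2.3 and Fact 2.2(1),
$$\frac12\le\frac\lambda U\sum_{l=1}^r\sum_{u=0}^{U-1}\mathbb E\,J(b^uY\mid\mu_l*G_u)=\frac\lambda U\sum_{l=1}^r\mathbb E\,J(G_U\mid\mu_l)\le\frac{\lambda r(1+rs)}U.$$
Since $\lambda=O(1/K)$ and $r=O(1)$, we get $s=\Omega(K\log n)$. □

# 3 An Extension: Hardness at Many Scales

For the recursion we need hard pairs of many sizes, all measured against the same law $Y$.

**Definition 3.1.** *Let $1\le p<\infty$, and let $K,v_0,v_1$ be as in Definition 2.4. A space is $(K,p)$-scalable with values $(v_0,v_1)$ if the following holds for every constant $\eta>0$. There are constants $\delta>0$ and $r$, a number $\rho>0$, a law $Y$, and laws $B_0^m,B_1^m$ for every power of four $m\le n^\delta$, such that, uniformly in $m$:*

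1. *$(B_0^m,B_1^m,Y)$ has leak $O(m/K)$ with $r$ masks;*
2. *w.h.p. $\|B_\beta^m\|=(v_\beta\pm\eta)m^{1/p}\rho$ for $\beta=0,1$, and $\|Y\|=O(\rho)$.*

Taking $m=1$ shows that such a space is $K$-hard.

**Fact 3.2.** *The real line is $(1,2)$-scalable with values $(0,1)$.*

*Proof.* Let $B_0^m=\delta_0$, let $B_1^m$ be uniform on $\{-\sqrt m,\sqrt m\}$, and let $Y$ be uniform on $\{0,1\}$. The second condition holds with $\rho=1$. For the first, note that
$$B_1^m-B_0^m=\tfrac12\,\delta_{-\sqrt m}*(\delta_{\sqrt m}-\delta_0)*(\delta_{\sqrt m}-\delta_0).$$
Given $\varphi,\mu_1,\mu_2$, put $\Delta_l=|\varphi(\delta_1-\delta_0)*\mu_l|$. By (1),
$$|\varphi(B_1^m-B_0^m)*\mu_1*\mu_2|\le\tfrac m2\Delta_1\Delta_2\le\tfrac m4(\Delta_1^2+\Delta_2^2).$$
Now $J(\varphi Y\mid\mu_l)$ is the average relative entropy of $\mu_l$ and $\delta_{\varphi(1)}*\mu_l$ with respect to their equal mixture. By Pinsker's inequality it is at least $\Delta_l^2/8$. So the leak is $2m$, with two masks. □

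In the next three lemmas $w=n^{\Theta(1)}$, and $\iota_i$ places a vector in row $i\in[w]$. Expectations over indices are uniform.

**Lemma 3.3.** *If $X$ is $K$-hard and $1\leq p<\infty$, then $\ell_p^w(X)$ is $(K,p)$-scalable with the same values.*

*Proof.* Take a triple $(B_0,B_1,Y)$ for $X$ with leak $\lambda$. Define $B_\beta^m=(\mathbb E_i\iota_iB_\beta)^{*m}$ and $\bar Y=\mathbb E_i\iota_iY$. By (1), the triangle inequality and Fact 2.2(2),
$$|\varphi(B_0^m-B_1^m)*\mu_1*\cdots*\mu_r|\le m\lambda\sum_l\mathbb E_iJ(\varphi\iota_iY\mid\mu_l)\le m\lambda\sum_lJ(\varphi\bar Y\mid\mu_l).$$
Let $m\le n^\delta$ with $\delta$ small. Then w.h.p. the $m$ samples fall in distinct rows and all have norm $(v_\beta\pm\eta)\rho$. Also $\|\bar Y\|=O(\rho)$ w.h.p. This gives the second condition. □

## 3.1 The Recursive Step

For values $v=(v_0,v_1)$ and an integer $t\geq 2$, define the power means
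$$\langle v\rangle_p=\left(\tfrac{t-1}tv_0^p+\tfrac1tv_1^p\right)^{1/p},\qquad\langle v\rangle_\infty=\max(v_0,v_1).$$
Since $v_0\ne v_1$, they are strictly increasing in $p$.

**Lemma 3.4.** *Let $X$ be $(K,p)$-scalable with values $v$. Let $t\ge2$ be a constant and let $q\in[1,\infty]$, $q\ne p$. Then $\ell_p^w(\ell_q^t(X))$ is $(K\log n)$-hard with values*
$$v_0'=t^{1/q}\langle v\rangle_p,\qquad v_1'=t^{1/q}\langle v\rangle_q.$$

*Proof.* Given $\eta$, apply Definition 3.1 with accuracy $\eta/(3t)$. We obtain triples $(B_0^m,B_1^m,Y)$ with leak $m\lambda$ and $r$ masks, where $\lambda=O(1/K)$ and $\|Y\|\le C\rho$ w.h.p. Choose an integer $L=\Theta(\log n)$ so that $M=4^{2L}$ is at most a sufficiently small power of $n$. Below, $m$ ranges over $4,4^2,\dots,4^L$.

*The construction.* Each row has $t$ *cells*, each a copy of $X$. Let $\iota_{ij}$ place a vector in cell $j$ of row $i$. We define two laws for a row. In both, the cells are sampled independently once their laws are chosen.

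- Under $R_1^m$, one uniformly chosen cell has law $B_1^m$ and the others have law $B_0^m$.
- Under $R_0^m$, with probability $1/t$ all cells have law $B_1^m$, and otherwise all have law $B_0^m$.

For a small constant $\gamma>0$, put $\rho'=M^{1/p}\rho$ and
$$T_\beta^m=(\mathbb E_i\iota_iR_\beta^m)^{*(M/m)},\qquad Y'=(\mathbb E_{i,j}\iota_{ij}Y)^{*\lceil\gamma M\rceil},\qquad B_\beta'=\Big(\frac1L\sum_mT_\beta^m\Big)*(Y')^{*2r}.$$
We show that $(B_0',B_1',Y')$ satisfies Definition 2.4.

*The norms.* A sample of $T_\beta^m$ or $Y'$ uses $O(M)$ samples of $B_0^m$, $B_1^m$ and $Y$. W.h.p. all of these obey their norm bounds, and the rows chosen are distinct.

A row from $R_1^m$ then has norm $(v_1'\pm\eta/3)m^{1/p}\rho$. A row from $R_0^m$ has norm $(t^{1/q}v_1\pm\eta/3)m^{1/p}\rho$ or $(t^{1/q}v_0\pm\eta/3)m^{1/p}\rho$. There are $M/m\ge4^L$ rows. By Hoeffding's inequality, w.h.p. the first case occurs in a fraction $1/t\pm o(1)$ of them. Hence w.h.p.
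$$\|T_\beta^m\|=\big(v_\beta'\pm(\eta/3+o(1))\big)\rho',\qquad\|Y'\|\le C(2\gamma)^{1/p}\rho'.$$
Choose $\gamma$ so that $2rC(2\gamma)^{1/p}\le\eta/3$. Then $\|B_\beta'\|=(v_\beta'\pm\eta)\rho'$ w.h.p.

*The leak.* Fix $\varphi$ and masks $\mu_1,\dots,\mu_{2r}$. We add one copy of $Y'$ to each mask. Put
$$\nu_l=\mu_l*\varphi Y',\qquad\nu=\nu_1*\cdots*\nu_r,\qquad\nu'=\nu_{r+1}*\cdots*\nu_{2r},$$
and define
$$z_{ij}=\lambda\sum_{l=1}^{2r}J(\varphi\iota_{ij}Y\mid\nu_l).$$
These numbers do not depend on $m$. By Fact 2.2(3),
$$\mathbb E_{i,j}z_{ij}\le\frac\lambda{\gamma M}\sum_{l=1}^{2r}J(\varphi Y'\mid\mu_l).\tag{2}$$
Let $\sigma^m=B_1^m-B_0^m$, so that $|\sigma^m|\leq 2$. Applying Definition 2.3 to each half of the masks gives
$$|\varphi\iota_{ij}\sigma^m*\nu|\le\min(2,mz_{ij}),\qquad|\varphi\iota_{ij}\sigma^m*\nu'|\le\min(2,mz_{ij}).\tag{3}$$

Next we compare the two row laws, omitting the superscript $m$. We have
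$$R_1=B_0^{\otimes t}+\frac1t\sum_jB_0^{\otimes(j-1)}\otimes\sigma\otimes B_0^{\otimes(t-j)},\qquad R_0=B_0^{\otimes t}+\frac1t\sum_jB_1^{\otimes(j-1)}\otimes\sigma\otimes B_0^{\otimes(t-j)},$$
where the second identity telescopes $B_1^{\otimes t}-B_0^{\otimes t}$. Subtracting and telescoping again,
$$R_0-R_1=\frac1t\sum_{j'<j}B_1^{\otimes(j'-1)}\otimes\sigma\otimes B_0^{\otimes(j-j'-1)}\otimes\sigma\otimes B_0^{\otimes(t-j)}.$$
Placed in row $i$, each term is the convolution of $\iota_{ij'}\sigma$, $\iota_{ij}\sigma$ and a law. Pair the first factor with $\nu$ and the second with $\nu'$. By (3),
$$|\varphi\iota_i(R_0^m-R_1^m)*\nu*\nu'|\le\frac1t\sum_{j'<j}\min(2,mz_{ij'})\min(2,mz_{ij})\le\frac t2\,\mathbb E_j\min(2,mz_{ij})^2.\tag{4}$$

For every $z\ge0$, summing two geometric series gives
$$\sum_m\frac{\min(2,mz)^2}m=\sum_{m:\,mz\le2}mz^2+\sum_{m:\,mz>2}\frac4m\le\frac83z+\frac83z\le6z.\tag{5}$$
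The right side does not grow with the number of scales. Using (1) and (4), then (5), then (2), we obtain
$$\begin{aligned}
|\varphi(B_0'-B_1')*\mu_1*\cdots*\mu_{2r}|
&\le\frac1L\sum_m\frac Mm\cdot\frac t2\,\mathbb E_{i,j}\min(2,mz_{ij})^2\\
&\le\frac{3tM}L\,\mathbb E_{i,j}z_{ij}\\
&\le\frac{3t\lambda}{\gamma L}\sum_{l=1}^{2r}J(\varphi Y'\mid\mu_l).
\end{aligned}$$
So the leak is $O(1/(K\log n))$, with $2r$ masks. □

If the outer exponent is strictly larger than the inner one, a single scale already gives a polynomial gain.

**Lemma 3.5.** *If $X$ is $(1,q)$-scalable and $q<p\le\infty$, then $\ell_p^w(X)$ is $n^{\Omega(1)}$-hard.*

*Proof.* Fix a constant $a>0$ with $(1+a)/p<1/q$. Let $m$ be a power of four of order $n^\delta$, with $\delta$ small, and let $M=\lceil m^{1+a}\rceil$. Put
$$Y'=(\mathbb E_i\iota_iY)^{*M},\qquad B_\beta'=(\mathbb E_i\iota_iB_\beta^m)*(Y')^{*r}.$$
W.h.p. $\|Y'\|=O(M^{1/p}\rho)=o(m^{1/q}\rho)$. So the norm conditions hold with $\rho'=m^{1/q}\rho$, if we start from accuracy $\eta/2$. Add one copy of $Y'$ to each mask. Definition 2.3 and Fact 2.2(3) then bound the leak by $O(m/M)=n^{-\Omega(1)}$. □

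# 4 A Generic Algorithm

Let $1\le p\le p'\le2$. Let $X$ be $\mathbb R$, or a cascade whose wide exponents all lie in $[p',2]$. We build a sketch of $\ell_p^w(X)$ from a sketch of $X$, where $w=n^{\Theta(1)}$. The random weights and the use of type follow [4]. Put
$$\Lambda=\log n\ \text{ if }p=p',\qquad\Lambda=1\ \text{ if }p<p'.$$

**Fact 4.1.** *There is a constant $C$ such that, for even $h\geq 2$, for $h$-wise independent uniform signs $s_i$ and for any $a_i\in X$,*
$$\Big(\mathbb E\Big\|\sum_is_ia_i\Big\|^h\Big)^{1/h}\le C\sqrt h\,\Big(\sum_i\|a_i\|^{p'}\Big)^{1/p'}.$$

*Proof.* Changing every narrow exponent to 2 changes the norm by a constant factor. So assume that all exponents lie in $[p',2]$. With powers taken coordinate by coordinate,
$$\Big(\mathbb E\Big\|\sum_is_ia_i\Big\|^h\Big)^{1/h}\le\Big\|\Big(\mathbb E\Big(\sum_is_ia_i\Big)^h\Big)^{1/h}\Big\|\le\sqrt h\,\Big\|\Big(\sum_ia_i^2\Big)^{1/2}\Big\|\le\sqrt h\,\Big(\sum_i\|a_i\|^{p'}\Big)^{1/p'}.$$
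The first step is Minkowski's inequality at each level, since $h$ is at least every exponent. The second is Khintchine's inequality, which for even $h$ needs only $h$-wise independence. For the third, bound the $\ell_2$ norm over $i$ by the $\ell_{p'}$ norm. Then use Minkowski's inequality at each level, since $p'$ is at most every exponent. □

Let $h=2\lceil2\ln\ln n\rceil$, and let $Q$ be the least power of two with $Q\ge nw$. Take pairwise independent uniform $u_1,\dots,u_w\in[Q]$, independent of the signs, and put $\omega_i=\lceil n(Q/u_i)^{1/p}\rceil/n$. Then $\mathbb E\,\omega_i^p=O(\log n)$, and
$$\frac1y-\frac1Q\le P(\omega_i^p>y)\le\frac{1+3/n}y.\tag{6}$$
The lower bound holds for $y\ge1$ and the upper bound for all $y>0$. For rows $a_1,\dots,a_w\in X$ define
$$Z=\sum_is_i\omega_ia_i,\qquad A=\sum_i\|a_i\|^p.$$

**Lemma 4.2.** *For every constant $\zeta\in(0,1/4)$ there is an integer $\kappa=\tilde O(\Lambda)$, independent of the rows, such that if $A>0$ and $\kappa A\le\tau\le4\kappa A$, then*
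$$P(\|Z\|^p>\tau)=(1\pm O(\zeta))\,A/\tau.$$
*The constant in $O(\zeta)$ is absolute.*

*Proof.* Let $y_i=\omega_i^p\|a_i\|^p$ and $\theta=(\zeta/(eC\sqrt h))^p$. We will choose $\gamma=h^{-O(1)}$ with $\gamma\le\zeta^p$, and then $\kappa$. Call $i$ *small* if $y_i\le\gamma\tau$, and *large* otherwise. Integrating (6) gives, for $g>1$,
$$\sum_i\mathbb E\big[y_i^g\,\mathbf 1(i\text{ small})\big]\le\frac{2g}{g-1}(\gamma\tau)^{g-1}A.\tag{7}$$
Let $S=\sum_{i\text{ small}}y_i^{p'/p}$. We bound the probability of each of three bad events by $\zeta A/\tau$.

*The event $S>(\theta\tau)^{p'/p}$.* If $p<p'$, then (7) and Markov's inequality give probability $O(\gamma^{p'/p-1}\theta^{-p'/p})A/\tau$. If $p=p'$, then $\mathbb E S=O(A\log n)$, which is at most $\theta\tau/2$ for a suitable $\kappa=\tilde O(\log n)$. By pairwise independence and (7), $\mathrm{Var}(S)\le4\gamma\tau A$. Chebyshev's inequality then gives probability at most $16\gamma\theta^{-2}A/\tau$. In both cases a suitable $\gamma=h^{-O(1)}$ suffices.

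*The event that two indices are large.* By (6) and pairwise independence, its probability is at most $(2A/(\gamma\tau))^2$. It suffices that $\kappa\ge4/(\zeta\gamma^2)$.

*The event $\|\sum_{i\text{ small}}s_i\omega_ia_i\|>eC\sqrt h\,S^{1/p'}$.* Condition on the weights. By Fact 4.1 and Markov's inequality, the probability is at most $e^{-h}\le\ln^{-4}n\le\zeta/(4\kappa)$.

Outside these events, at most one index is large, and the small indices contribute a vector of norm at most $\zeta\tau^{1/p}$. Therefore
$$\|Z\|=\max_iy_i^{1/p}\pm\zeta\tau^{1/p}.$$
Finally, let $\tau/2\le y\le2\tau$. By (6), $\sum_iP(y_i>y)=(1\pm o(1))A/y$. The sum of the pairwise intersection probabilities is at most $(2A/y)^2$. The Bonferroni inequalities give $P(\max_iy_i>y)=(1\pm O(\zeta))A/y$. Apply this with $y=(1\pm\zeta)^p\tau$. □

We say that $X$ *has sketches of size $s$* if, for every constant $\epsilon$ and every polynomial bound on the entries, some linear sketch with $O(s)$ bits gives a $(1\pm\epsilon)$-approximation for each integer vector. The size includes the random seed.

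---

**Algorithm 4.3.** *One Level*$(\epsilon)$

1. Take $\kappa$ from Lemma 4.2, with $\zeta$ a small constant multiple of $\epsilon$. Let $b=\Theta(\epsilon^{-2})$ be a large enough integer, and let $R=2\kappa b$.
2. Generate the signs and weights for $R$ independent copies $Z_1,\dots,Z_R$ of $Z$.
3. For each $l$, maintain $O(\log R)$ independent sketches of the integer vector $nZ_l\in X$, with accuracy $\epsilon$. Estimate $\|Z_l\|$ by their median divided by $n$.
4. Output the $b$-th largest estimate, divided by $(2\kappa)^{1/p}$.

---

**Theorem 4.4.** *If $X$ has sketches of size $s\ge\log n$, then $\ell_p^w(X)$ has sketches of size $\tilde O(\Lambda s)$.*

*Proof.* Algorithm 4.3 is a linear sketch with $O(sR\log R+Rh\log n)=\tilde O(\Lambda s)$ bits. With probability $0.9$, all $R$ estimates are within a factor $1\pm\epsilon$. This settles the case $A=0$.

Let $A>0$ and $\epsilon\le1/2$. By Lemma 4.2, the expected number of $l$ with $\|Z_l\|^p>2\kappa(1+\epsilon)A$ is at most $(1-\epsilon/2)b$. The expected number with $\|Z_l\|^p>2\kappa(1-\epsilon)A$ is at least $(1+\epsilon/2)b$. Both counts are binomial. By Chebyshev's inequality, with probability $0.9$ the $b$-th largest $\|Z_l\|^p$ is $2\kappa(1\pm\epsilon)A$. The output is then $(1\pm O(\epsilon))A^{1/p}$. Rescale $\epsilon$. □

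# 5 Approximating Cascaded Norms on Streams

We now combine the two sides.

**Theorem 5.1.** *For every cascade there are constants $\epsilon_0,b_0>0$ such that the following holds for all constants $0<\epsilon\le\epsilon_0$ and $b\ge b_0$. Consider $(1\pm\epsilon)$-approximation of its norm on streams of length at most $n^b$.*

1. *If the cascade is tame and has $c$ critical levels, then $\Omega(\log^{c+1}n)$ bits are necessary, and $\log^{c+1}n\cdot(\log\log n)^{O(1)}$ bits are sufficient.*
2. *If it is not tame, then $n^{\Omega(1)}$ bits are necessary.*

*Proof.* Let $X_i$ be the cascade formed by levels $i,\dots,k$. Put $X_{k+1}=\mathbb R$ and $p_{k+1}=2$. For a wide level $i$, let $i^+$ be the next wide level, or $k+1$ if there is none. The cascade is tame exactly when $p_i\le p_{i^+}$ for all wide $i$.

*Upper bound.* The line has sketches of size $\log n$, and we add levels from the inside out. A narrow level costs a constant factor, since we can sketch each of its rows with a small constant failure probability. An innermost wide level with exponent 2 takes $O(\log n)$ bits by [1]. For any other wide level $i$, apply Theorem 4.4 to $X_{i+1}$ with $p=p_i$ and $p'=p_{i^+}$. The cost is a factor $\tilde O(\log n)$ if the level is critical, and $\tilde O(1)$ otherwise.

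*Lower bound, tame case.* Let $c_i$ be the number of critical levels among $i,\dots,k$. We claim that $X_i$ is $(\log^{c_i}n,p_i)$-scalable whenever $i$ is wide or $i=k+1$. Fact 3.2 gives the case $i=k+1$. Let $i$ be wide, and assume the claim for $i^+$.

If $i$ is not critical, keep one row of each narrow level between $i$ and $i^+$. This exhibits $\ell_{p_i}^{w_i}(X_{i^+})$ as a coordinate subspace of $X_i$, and Lemma 3.3 proves the claim.

If $i$ is critical, then $i<k$ and $p_i=p_{i^+}=:p$. Since $p_{i+1}\ne p$, level $i+1$ is narrow. Let $q=p_{i+1}$, $t=w_{i+1}$ and $w=\lfloor\sqrt{w_i}\rfloor$. Then $X_i$ has the coordinate subspace
$$\ell_p^w\big(\ell_p^w(\ell_q^t(X_{i^+}))\big).$$
Lemma 3.4, followed by Lemma 3.3, proves the claim.

Thus $X_1$ is $(\log^cn)$-hard, with two distinct constant values. A $(1\pm\epsilon)$-approximation yields a $\frac{1+\epsilon}{1-\epsilon}$-approximation. For small $\epsilon_0$, Lemma 2.5 gives $\Omega(\log^{c+1}n)$.

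*Lower bound, remaining case.* Some wide level $i$ has $p_i>q:=p_{i^+}$. The cascade then contains $\ell_{p_i}^{w_i}(X)$, where $X=\ell_q^{w_{i^+}}$ if $i^+\leq k$, and $X=\mathbb R$ with $q=2$ otherwise. By Fact 3.2 and Lemma 3.3, $X$ is $(1,q)$-scalable. Apply Lemmas 3.5 and 2.5. □

Following the values through the proof gives hardness for large approximation factors.

**Corollary 5.2.** *Let $d,t\ge2$ and $1<D<t/(d-1)$ be constants. A $D$-approximation of the norm of $E_d$ takes $\Omega(\log^dn)$ and $\tilde O(\log^dn)$ bits, on streams of sufficiently large polynomial length.*

*Proof.* The cascade is tame and has $d-1$ critical levels, which gives the upper bound. The values start at $(0,1)$. With $p=1$ and $q=\infty$, Lemma 3.4 maps $(v_0,1)$ to $(v_0+(1-v_0)/t,\,1)$. After $d-1$ steps, $v_0\le(d-1)/t$. Apply Lemma 2.5. □

In contrast, a $2t^{d-1}$-approximation takes only $O(\log n)$ bits, by sketching the $\ell_1$ norm [16].

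We return to implicit vectors. As in [8], an entry of a non-negative vector $V$ is *$\alpha$-major* if $V_i\ge\alpha|V|$. An *$(\alpha,\epsilon)$-cover* is a list of indices that includes all $\alpha$-major ones, with a $(1\pm\epsilon)$-approximation of each listed entry. The vector below is separable in the sense of [8], since its $i$-th entry depends only on the updates to row $i$ and vanishes without them.

**Corollary 5.3.** *Fix $d\ge2$ and $t=2$. Let a stream of sufficiently large polynomial length update rows $a_1,\dots,a_n\in X=\ell_\infty^2(E_d)$, and let $V_i=\|a_i\|$. Let $\epsilon$ be a small enough constant. An $(\alpha,\epsilon)$-cover of $V$ can be found with probability $1-\delta$ in $(\alpha\delta)^{-O(1)}\tilde O(\log^dn)$ bits. A $(1\pm\epsilon)$-approximation of $|V|$ requires $\Omega(\log^{d+1}n)$ bits.*

*Proof.* The sum $|V|$ is the norm of $E_{d+1}$, so Theorem 5.1 gives the lower bound.

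For the cover, let $T=\sum_i|a_i|$. We estimate $T$ by an $\ell_1$ sketch, and may assume $T>0$. Since $2^{-d}|a|\le\|a\|\le|a|$, every $\alpha$-major row has $\|a_i\|\ge\theta T$, where $\theta=2^{-d}\alpha$. Put $\theta'=\epsilon\theta/100$ and $\gamma=\delta\theta'^2/16$. Call a row *big* if $|a_i|\ge\gamma T$. Hash the rows pairwise independently into $B=\lceil4/(\delta\gamma^2)\rceil$ buckets.

Two big rows collide with probability at most $\delta/4$. The total $L_1$ mass of the other rows in a given bucket has mean at most $T/B\leq\theta'T/2$ and variance at most $\gamma T^2/B$. By Chebyshev's inequality and a union bound, this mass is at most $\theta'T$ in every bucket, except with probability $\delta/4$.

For each bucket, sketch the sum of its rows in the norm of $X$. For each bucket and each bit of the row index, split the bucket by that bit, and sketch the sum of each half in $\ell_1$. Amplify so that all estimates, including that of $T$, have relative error at most $\epsilon/10$, except with total probability $\delta/2$. By the upper bound of Theorem 5.1, this takes $(\alpha\delta)^{-O(1)}\tilde O(\log^dn+\log^2n)$ bits.

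Select the buckets whose estimated norm is at least $\theta/2$ times the estimate of $T$. The bucket of every $\alpha$-major row is selected. Every selected bucket contains one row of norm at least $\theta T/4$, and its other rows have total mass at most $\theta'T$. So the estimate for the bucket is a $(1\pm\epsilon)$-approximation for that row. For each bit, the half with the larger estimate contains the row, which identifies its index. □
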